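# HOW MANY REFERENCES ARE ENOUGH? MINIMAX RATES AND DIMENSION-FREE BUDGETS FOR REFERENCE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An anomaly detector may hold $N$ normal images but compare each query with only $K$ of them. We determine how small a defect can be detected under this budget when normal appearance is an unknown $s$-Hölder function of a $d$-dimensional embedding. The full pool resolves defects of size $N^{-s/d}$. For $K\le d$, nearest-neighbor retrieval and maximal marginal relevance with relevance weight above $1/2$ resolve only $N^{-1/d}$, the same order as a single reference. For $1<s\le2$, we find the exact minimax rate for every $K$ and $d$, a greedy selector that attains it, and the shortlist size it requires. At $s=2$ and $K\le d$, the rate is $N^{-\alpha/d}$ with $\alpha=2-2\binom dK/\binom{2d}K\ge2-2^{1-K}$. For every $s>1$, a budget independent of $d$ attains $N^{-(s-\eta)/d+o(1)}$. The smallest such budget has a phase transition at $s=2$. It is $\Theta(\log(1/\eta))$ for $s\le2$, $\Theta(\eta^{-\beta})$ with an explicit $\beta$ for $2<s\le3$, and $\eta^{-\Theta(s)}$ for larger $s$.

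## 1 INTRODUCTION

Many inspection systems detect defects by comparing a query with normal images of the same product (Roth et al., 2022; Fang et al., 2023). Comparison with every available image is expensive. GRef (Anonymous, 2027) therefore separates the pool size $N$ from the reference budget $K$. It retrieves the $M$ images most similar to the query and keeps $K$ of them by maximal marginal relevance (MMR; Carbonell & Goldstein, 1998). Its experiments show that the choice matters. Its generalization bound compares the training and test errors of a selector, but does not say how small either error can be.

This leaves open how much of the value of the pool can be carried by $K$ references. Classical approximation theory suggests a pessimistic answer. If normal images vary in $d$ directions, exact linear interpolation needs $d+1$ generic references, and interpolation of degree $D$ needs $\binom{d+D}{D}$.

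We show that nearly the full rate can be recovered with a budget that does not depend on $d$. The references must be spread over several scales. The first is the nearest neighbor. Later ones lie much farther from the query, where there are enough candidates to find images aligned with the error left by earlier choices.

We prove three results.

- **Exact rates.** For $1<s\le2$, we determine the smallest detectable defect, up to constant factors, for every $K$ and $d$. The lower bound covers all selectors and detectors in our model. We also find the order of the shortest shortlist that permits this rate.
- **A barrier for standard selection.** When $K\le d$, Top-$K$ retrieval and MMR with relevance weight $\lambda>1/2$ have the single-reference rate, whatever the shortlist size or detector.
- **Dimension-free budgets.** For every smoothness, boundedly many references come arbitrarily close to the full-pool exponent in all dimensions. We determine the least such budget exactly for $s\le2$, up to a constant factor for $2<s\le3$, and up to an absolute factor in its exponent for $s>3$.

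## 2 RELATED WORK

**Reference Selection and Anomaly Detection** We take the three budgets $N,M,K$ from GRef. Gu et al. (2019) analyze nearest-neighbor anomaly scores statistically. FastRecon (Fang et al., 2023) reconstructs query features from a given support set, and nearest feature lines (Li & Lu, 1999) compare a query with lines through pairs of examples. Recent retrieval work optimizes relevance–diversity objectives (Lu & Sidiropoulos, 2026), studies when diversification helps (Brouillette et al., 2026), and gives examples in which Top-$K$ retrieval misses needed evidence (Zhang et al., 2026). We are not aware of earlier minimax rates in $N$ for a fixed budget $2\le K\le d$.

**Approximation from Scattered Samples** Random samples attain the order $N^{-s/d}$ through local polynomial reproduction (Krieg et al., 2021). The closest work to ours is local coordinate coding (Yu & Zhang, 2009). For $1<s\le2$, it obtains error of order $\delta^s$ from a $\delta$-cover enlarged by a factor $d+1$. Our estimate (10) is a form of its linearization lemma. Davydov & Schaback (2016) prove that the convergence order of a fixed, rescaled stencil is limited by its polynomial exactness, and Davydov (2019) selects sparse stencils that retain exactness. Our reference sets avoid this limit because their shape changes with $N$. For $K\le d$, they do not reproduce even linear functions exactly. Maurey's lemma (Pisier, 1981) is dimension-free, but its gain of $K^{-1/2}$ does not change the exponent of $N$.

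Several of our tools are borrowed. Selection by residual follows matching pursuit (Pati et al., 1993). Repeated correction from one coarse net resembles the Solovay–Kitaev algorithm (Dawson & Nielsen, 2006). Our testing reduction combines optimal-recovery duality (Micchelli & Rivlin, 1977) with Le Cam's method (Tsybakov, 2009).

## 3 METHOD

We describe an image by an embedding, used for retrieval, and an appearance vector, used for detection. Appearances lie in a Euclidean space $\mathcal Y$ of any dimension.

Fix $s>1$ and let $D=\lceil s\rceil-1$. The class $\mathcal F_s$ contains the maps $f:\mathbb R^d\to\mathcal Y$ with the following property. For every unit vector $e$, the derivatives of $\langle f,e\rangle$ of orders $0,\dots,D$ have operator norm at most $1$, and the $D$-th derivative is $(s-D)$-Hölder with constant $1$.

**Definition 1** (Detection with a Reference Budget). *The query embedding $q$ and pool embeddings $z_1,\dots,z_N$ are independent draws from a density on $\Omega=[0,1]^d$ that is bounded above and away from zero. A product is an unknown $f\in\mathcal F_s$, and reference $i$ has appearance $f(z_i)$. The query has appearance $y=f(q)$ if it is normal. It has appearance $y=f(q)+\zeta(q)$, with $|\zeta|\ge\varepsilon$ everywhere, if it is defective.*

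*Let $K\le M\le N$. A selector sees the embeddings and chooses a set $S$ of at most $K$ of the $M$ pool points nearest to $q$. A detector sees all embeddings, $y$, and the appearances of $S$. The pair resolves $\varepsilon$ if, for every $f$ and $\zeta$, its false-alarm and miss probabilities sum to at most $1/4$. The minimax resolution $\varepsilon^*(N,M,K)$ is the infimum of the values resolved by some pair.*

Throughout, $N\to\infty$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $s,d,K,\lambda,\eta$ and the density bounds. They do not depend on $N$, $M$ or $\mathcal Y$. We ask two questions.

**Q1** What resolution is possible with $K$ references, and which selection rules attain it?

**Q2** How many references suffice to approach the full-pool rate in every dimension?

### 3.1 Multiscale Reference Selection

Let $1<s\le2$ and $K\le d$. Define

$$\pi_j=\prod_{i=j}^{K-1}\frac{(s-1)(d-i)}{(s-1)(d-i)+d},\qquad m_j=N^{\pi_j}\qquad(1\le j\le K).\tag{1}$$

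Rank the pool by distance from $q$, and let $x_1$ be the nearest point. Given $x_1,\dots,x_j$, let the residual $v_j$ be $q$ minus its projection onto their affine hull. For $j<K$, consider the points $x$ with rank in $(m_j/2,m_j]$ that satisfy

$$\langle x-q,v_j\rangle\ge\tfrac12|x-q|\,|v_j|.\tag{2}$$

Choose as $x_{j+1}$ the one that minimizes $|v_{j+1}|$, and stop if there is none. For $s=2$ and large $d$, the last ranks are roughly $N^{1/8},N^{1/4},N^{1/2}$. Once the shortlist is sorted, selection takes $O(MKd)$ operations.

The detector writes the final projection as $\sum_iw_ix_i$ with $\sum_iw_i=1$. It then thresholds $|y-\sum_iw_if(x_i)|$.

### 3.2 Minimax Resolution

**Theorem 1** (Exact rate and shortlist size). *Let $1<s\le2$.*

*(a) For $1\le K\le d$,*

$$\varepsilon^*(N,N,K)\asymp N^{-\alpha/d},\qquad \alpha=s-(s-1)\prod_{i=1}^{K-1}\frac{(s-1)(d-i)}{(s-1)(d-i)+d}.\tag{3}$$

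*The method of Section 3.1 attains this rate. For $K\ge d+1$, the rate is $N^{-s/d}$.*

*(b) For $2\le K\le d$, any $M\ge N^{\pi_{K-1}}$ permits the rate (3). If $M=o(N^{\pi_{K-1}})$, then $\varepsilon^*(N,M,K)/\varepsilon^*(N,N,K)\to\infty$.*

Appendix B contains the proof. At $s=2$, each added reference at least halves the gap $2-\alpha$, and a shortlist of size $\sqrt N$ always suffices.

We next consider MMR. It starts from the nearest neighbor and repeatedly adds the unselected shortlisted point maximizing

$$-\lambda|x-q|^2+(1-\lambda)\min_{x'\in S}|x-x'|^2.\tag{4}$$

For unit vectors, $(1+\cos(x,x'))/2=1-|x-x'|^2/4$. Thus (4) is the rule of GRef written with distances. GRef uses $\lambda=0.7$, while $\lambda=1$ gives Top-$K$ retrieval.

**Theorem 2** (Barrier for Top-$K$ and MMR). *Let $s>1$, $K\le d$ and $1/2<\lambda\le1$. For every $M$ between $K$ and $N$, the best resolution of a detector using the selector (4) is of order $N^{-1/d}$.*

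Appendix C shows that this rule keeps all references at the nearest-neighbor scale. Its redundancy penalty may improve constants, but it cannot improve the rate.

### 3.3 Dimension-Free Reference Budgets

For $0<\eta<s-1$, let $K_s(\eta)$ be the least $K$ such that

$$\varepsilon^*(N,N,K)\le N^{-(s-\eta)/d+o(1)}$$

for every dimension $d$ and every admissible density. By Theorem 2, no finite budget has this property for Top-$K$ retrieval or for MMR with $\lambda>1/2$.

**Theorem 3** (Phase transition in the budget). *For $s>2$, put $\kappa=(s-1)/(s-2)$ and $\beta=1/\log_2\kappa$.*

*(a) If $1<s\le2$, then*

$$K_s(\eta)=1+\left\lceil\frac{\log((s-1)/\eta)}{\log(s/(s-1))}\right\rceil.$$

*(b) If $2<s\le3$, then*

$$\frac12\left(\frac{s-2}\eta\right)^{\beta}\le K_s(\eta)\le(4\lceil\kappa\rceil+2)\left(\frac{s-1}\eta\right)^{\beta}.$$

*(c) If $s>3$, then $\beta\ge(s-2)\ln2$ and*

$$\frac12\left(\frac{s-2}\eta\right)^{\beta}\le K_s(\eta)\le4s\left(\frac{s-1}\eta\right)^{5(s-1)}.$$

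Appendix D contains the proof. The selectors in (b) and (c) make one nearest-neighbor search per reference. We note two consequences.

- The budget changes from logarithmic to polynomial as soon as $s$ exceeds $2$. For example, $1/(2\eta)\le K_3(\eta)\le20/\eta$. For $s\le2$, the error to be corrected is a vector, and one reference corrects it. For $s>2$, it includes a matrix whose rank grows with every reference already used.
- Even with unlimited smoothness, the best exponent $s-\eta$ that $K$ references attain in every dimension is $\Theta(\log K)$. It never exceeds $2+\lceil\log_2K\rceil$ (Appendix E).

## 4 COMPARISON OF SELECTION STRATEGIES

Table 1 evaluates Theorems 1 and 2 at $s=2$. With eight references, the default budget of GRef, optimal selection has an exponent above $1.99$ in every dimension.

**Table 1:** Exponent $\alpha$ in the resolution $N^{-\alpha/d}$, computed from the theorems. The full pool has $\alpha=2$.

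| Selection | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=8$ |
|---|---|---|---|---|---|
| Top-$K$ or MMR ($\lambda>1/2$), $d\ge8$ | 1 | 1 | 1 | 1 | 1 |
| Optimal, $d=8$ | 1 | 1.533 | 1.800 | 1.923 | 1.9998 |
| Optimal, $d=16$ | 1 | 1.516 | 1.774 | 1.899 | 1.998 |
| Optimal, $d\to\infty$ | 1 | 1.500 | 1.750 | 1.875 | 1.992 |

## 5 CONCLUSION AND LIMITATIONS

A number of references independent of the dimension can recover nearly the full-pool exponent, provided they are chosen across scales. We determined the exact rate for $s\le2$ and showed that the required budget becomes polynomial in $1/\eta$ beyond that point.

The results are asymptotic in $N$, and the pool size at which they become visible may be exponential in $d$. The model treats the embedding as given and normal appearance as a smooth function of it. We make no empirical claim about industrial benchmarks. The exact budget exponent for $s>3$ and the exact fixed-dimension rates for $s>2$ remain open.

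## A FROM DETECTION TO REFERENCE GEOMETRY

We first reduce both directions of the detection problem to statements about the selected embeddings. We then record a volume estimate used to count reference sets.

### A.1 Setup and the Reconstruction Detector

We call an estimate *likely* if its probability, for large $N$, can be made arbitrarily close to $1$ by adjusting its constants. Each argument intersects only boundedly many likely events.

Let $R_m$ be the distance from $q$ to its $m$-th nearest pool point. The ball $B(q,r)$ has probability $\asymp r^d$ for $r\le\sqrt d$. Markov's and Chebyshev's inequalities, applied to the number of pool points in this ball, show that

$$R_m\asymp(m/N)^{1/d}\quad\text{is likely for each }1\le m\le N.\tag{5}$$

For weights $w$ on $S=\{x_i\}$, write $L_wg=g(q)-\sum_iw_ig(x_i)$.

**Lemma 1** (Reconstruction implies detection). *Suppose $S$ and $w$ depend only on the embeddings. If $\sup_f|L_wf|<\varepsilon/2$ with probability at least $7/8$, where $f$ ranges over the real-valued class $\mathcal F_s$, then $\varepsilon$ is resolved.*

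Proof: Taking inner products with unit vectors extends the bound to $\mathcal Y$-valued $f$. Report a defect when $|y-\sum_iw_if(x_i)|\ge\varepsilon/2$. Each type of error has probability at most $1/8$. Q.E.D.

### A.2 Indistinguishable Defects

The product is fixed before the pool and query are drawn. A lower bound therefore needs a distribution over products that is difficult for all locations at once.

Let $\mathcal H$ be the set of powers of two in $[N^{-3},1]$. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals $1$ for $|z|\le1/2$ and $0$ for $|z|\ge3/4$. For each $h\in\mathcal H$, take a finite grid of mesh $h/(2\sqrt d)$ that covers $\Omega$ within distance $h/4$. Put $\phi_h(z)=\phi((z-c)/h)$, where $c$ is the grid point nearest to $q$. Then $\phi_h=1$ on $B(q,h/4)$, and $\phi_h(z)=0$ when $|z-q|\ge h$.

Given deterministic amplitudes $a_h\ge0$ with $\sum_ha_h\lesssim1$, define

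$$\Delta=\inf_w\ \max_{h\in\mathcal H,\ |\nu|\le2}\ a_hh^s\left|L_w\!\left[\left(\frac{\cdot-q}{h}\right)^{\nu}\phi_h\right]\right|,\tag{6}$$

where $\nu$ is a multi-index.

**Lemma 2** (Testing lower bound). *There is a constant $c_*>0$ with the following property. If a selector satisfies $\Pr(\Delta\ge\varepsilon)\ge3/4$, then no detector using it resolves $c_*\varepsilon$.*

Proof: Let $(g_b)$ list the functions

$$a_hh^s\left(\frac{z-c}h\right)^\nu\phi\left(\frac{z-c}h\right)$$

over all $h\in\mathcal H$, all grid points $c$ at scale $h$, and all $|\nu|\le2$. Supports at one scale have bounded overlap. Hence a combination at scale $h$ with coefficients in $[-1,1]$ has $k$-th derivative $O(a_hh^{s-k})$ for $k\le D+1$. Its Hölder norm is therefore $O(a_h)$.

Fix a unit vector $e\in\mathcal Y$. Let the $\xi_b$ be independent, uniform on $[-1,1]$, and independent of the embeddings. For a small constant $c_0$, the random product $f=c_0\sum_b\xi_bg_b\,e$ always belongs to $\mathcal F_s$.

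Each function in (6), multiplied by $a_hh^s$, is a combination of boundedly many $g_b$ with bounded coefficients. Thus $\inf_w\max_b|L_wg_b|\ge c_1\Delta$. The left side is the $\ell_\infty$ distance from $(g_b(q))_b$ to the span of the vectors $(g_b(x_i))_b$. When $\Delta\ge\varepsilon$, duality gives a vector $\bar\xi$ with $\|\bar\xi\|_1\le1$ such that $\sum_b\bar\xi_bg_b$ vanishes on $S$ and equals $c_1\varepsilon$ at $q$.

Take the constant defect $\zeta=c_0c_1\varepsilon e$, and condition on the embeddings and $S$. The defective observation generated by $\xi$ equals the normal observation generated by $\xi+\bar\xi$. The laws of these two coefficient vectors have total variation distance at most $\|\bar\xi\|_1/2\le1/2$. The conditional error probabilities therefore sum to at least $1/2$. Their unconditional sum is at least $3/8$, so some fixed product violates Definition 1. Q.E.D.

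In lower bounds we may assume $|S|=K$, since a detector can ignore extra references. Order $S$ by the distances $h_j=|x_j-q|$, and set $h_{K+1}=\infty$. Write

$$r_j=\operatorname{dist}\big(q,\operatorname{aff}(x_1,\dots,x_j)\big),\qquad u_j=x_{j+1}-x_1.$$

**Lemma 3** (Residuals and volumes).

*(a) If $h\in\mathcal H$ and $h\le h_{j+1}$, then $\Delta\gtrsim a_hh^{s-1}\min(r_j,h)$.*

*(b) Let $k\le d$, and fix linearly independent $u_1,\dots,u_{k-1}$. The set of $x_1$ for which $r_j\le B_j$ for all $j\le k$ has volume $\lesssim B_k^{d-k+1}\prod_{j<k}B_j$.*

Proof: (a) Choose a $1$-Lipschitz affine function $\ell$ that vanishes at $x_1,\dots,x_j$ and has $\ell(q)=r_j$. Then $\ell\phi_h$ vanishes on $S$, so $L_w[\ell\phi_h]=r_j$ for every $w$. The coefficients of $\ell$ in the variable $(z-q)/h$ are at most $\max(r_j,h)$ in absolute value. Hence $a_hh^sr_j\lesssim\max(r_j,h)\Delta$, which is the claim.

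(b) Let $e_1,\dots,e_{k-1}$ be the Gram–Schmidt basis of the $u_j$. Then $|\langle q-x_1,e_j\rangle|\le r_j$ for $j<k$. The component of $q-x_1$ in the remaining $d-k+1$ directions has norm $r_k$. Q.E.D.

## B PROOF OF THEOREM 1

We begin with two identities satisfied by the selection scales. The first balances the errors of the greedy selector. The second shows that substantially better reference sets are unlikely to exist.

### B.1 The Selection Scales

Let $K\le d$. To cover part (b) as well, fix $\Lambda\ge1$ and define

$$m_1=\Lambda N^{\pi_1},\qquad m_{j+1}=m_j^{\,1+d/((s-1)(d-j))},\qquad H_j=(m_j/N)^{1/d},$$

$$\rho_1=N^{-1/d},\qquad\rho_{j+1}=\rho_jm_j^{-1/(d-j)},\qquad\varepsilon=\Lambda^{(s-1)/d}N^{-\alpha/d}.$$

For $\Lambda=1$, the $m_j$ agree with (1) and $H_K=1$. In general, $H_j\to0$ for $j<K$, while $H_K$ is independent of $N$. For $1\le j,k\le K$,

$$\rho_jH_j^{s-1}=\varepsilon,\tag{7}$$

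$$N^k\rho_k^{d-k+1}\prod_{j<k}\rho_jH_j^d=1.\tag{8}$$

Both identities hold at index $1$. The ratio of successive left sides is $m_j^{-1/(d-j)}(m_{j+1}/m_j)^{(s-1)/d}=1$ in (7). It is $m_k(\rho_{k+1}/\rho_k)^{d-k}=1$ in (8).

### B.2 Accuracy of Multiscale Selection

**Lemma 4** (Upper bound). *For $\Lambda=1$, the method of Section 3.1 likely satisfies $\sup_f|L_wf|\lesssim\varepsilon$.*

Proof: For large $N$, the rank blocks $(m_j/2,m_j]$, $j<K$, are disjoint and exclude rank $1$. With probability tending to one, all their points lie in a ball about $q$ contained in $\Omega$. Condition on $q$ and all distances from $q$. The directions of the pool points are then independent. For points in these blocks, their densities on the sphere are bounded below.

Suppose $x_1,\dots,x_j$ have been selected. Almost surely $r_j=|v_j|>0$. Put

$$V_j=\operatorname{span}(u_1,\dots,u_{j-1}),\qquad U_j=V_j\oplus\mathbb Rv_j.$$

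The space $U_j$ has dimension $j$ and contains $q-x_1$. For small $\theta$, the unit directions that satisfy (2) and lie within $\theta$ of $U_j$ have measure $\gtrsim\theta^{d-j}$. Block $j$ has $\asymp m_j$ points whose directions have not yet been used. It therefore likely contains a point $x$ with such a direction, for $\theta=Cm_j^{-1/(d-j)}$.

For this point, $x-x_1$ has component at least $|x-q|/2$ along $v_j$. Its component orthogonal to $U_j$ has norm at most $\theta|x-q|$. Adding $x$ leaves a residual of norm at most $2\theta r_j$, and the selected point does at least as well. Also $|u_j|\le2h_{j+1}$. By induction and (5), it is likely that

$$r_j\lesssim\rho_j\quad(j\le K),\qquad|u_j|\lesssim H_j\quad(j<K).\tag{9}$$

We next bound the weights. By (2), each $u_j/|u_j|$ has distance at least $1/4$ from $V_j$. These unit vectors therefore form a basis of $V_K$ with bounded condition number. We have

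$$\sum_{j<K}w_{j+1}u_j=q-x_1-v_K=\sum_{j<K}(v_j-v_{j+1}),$$

where $v_j-v_{j+1}$ belongs to $V_{j+1}$ and has norm at most $r_j$. Expanding each difference in this basis gives $|w_{j+1}|\,|u_j|\lesssim\sum_{i\ge j}r_i\lesssim r_j$.

Taylor's formula at $x_1$ now yields

$$|L_wf|\lesssim r_K+r_1^s+\sum_{j<K}|w_{j+1}|\,|u_j|^s\lesssim\rho_K+\rho_1^s+\sum_{j<K}\rho_jH_j^{s-1}.\tag{10}$$

Every term is at most $\varepsilon$, by (7), $H_K=1$ and $\rho_1\le H_1$. Q.E.D.

### B.3 A Lower Bound for Every Selector

**Lemma 5** (Absence of better reference sets). *There are amplitudes $a_h$ and a constant $t>0$ such that every selector has $\Pr(\Delta\ge t\varepsilon)\ge3/4$ for large $N$ in either of these cases:*

*(i) $\Lambda=1$;*

*(ii) $\Lambda\ge1$ is fixed, $K\ge2$, and $M=o(N^{\pi_{K-1}})$.*

*Both $t$ and the bound on $\sum_ha_h$ are independent of $\Lambda$.*

Proof: Implied constants in this proof do not depend on $\Lambda$ or $t$. Take

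$$a_h=\mathbf 1\{h=1\}+\sum_{j<K}(h/H_j)^{1/2}\,\mathbf 1\{h\le H_j\}.$$

Summing geometric series gives $\sum_ha_h\lesssim1$. With probability tending to one, $R_1\ge N^{-2}$. Assume this, and suppose that $\Delta<t\varepsilon$. Let $k$ be the first $j<K$ with $h_{j+1}>H_j$, or let $k=K$ if there is none.

For $j<k$, apply Lemma 3(a) with $h\in(h_{j+1}/2,h_{j+1}]$. Use $r_j\le h_{j+1}$, $|u_j|\le2h_{j+1}$ and (7) to obtain

$$|u_j|\le2H_j,\qquad r_j\lesssim t\rho_j\,(H_j/|u_j|)^{s-1/2}\qquad(j<k).\tag{11}$$

If $k<K$, a scale $h\in(H_k/2,H_k]$ gives $\min(r_k,h)\lesssim t\rho_k$. Since $\rho_k\le N^{-1/d}\le H_k$, the minimum equals $r_k$ once $t$ is small. If $k=K$, the scale $h=1$ gives $r_K\lesssim t\varepsilon$. Thus

$$r_k\lesssim t\rho_k\quad\text{if }k<K,\qquad r_K\lesssim t\rho_KH_K^{s-1}\quad\text{if }k=K.\tag{12}$$

We count all ordered $k$-tuples in the pool that satisfy (11) and (12). Condition on $q$ and use the volume-preserving coordinates $(x_1,u_1,\dots,u_{k-1})$. Integrate first over $x_1$ by Lemma 3(b). If any $u_j$ is present, then $d\ge2>s-1/2$, so

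$$\int_{|u|\le2H_j}(H_j/|u|)^{s-1/2}\,du\lesssim H_j^d.\tag{13}$$

For $k<K$, the expected number of tuples is therefore

$$\lesssim t^dN^k\rho_k^{d-k+1}\prod_{j<k}\rho_jH_j^d=t^d,$$

by (8). For $k=K$, there is an additional factor $H_K^{(s-1)(d-K+1)}$.

In case (i), that factor is $1$. In case (ii), it is a constant depending on $\Lambda$. However, (5) then likely restricts every shortlisted tuple to $|u_{K-1}|\le2R_M=o(H_{K-1})$. This multiplies the last integral (13) by $o(1)$, so the expected count for $k=K$ tends to zero.

In both cases, Markov's inequality proves the claim for a sufficiently small $t$. Q.E.D.

### B.4 Completion of the Proof

Proof of Theorem 1: For $K\le d$, Lemmas 1 and 4 give the upper bound. When $K\ge2$, the selector uses only ranks up to $N^{\pi_{K-1}}$. Lemmas 2 and 5(i) give the matching lower bound. Lemma 5(ii) gives

$$\liminf_{N\to\infty}N^{\alpha/d}\varepsilon^*(N,M,K)\gtrsim\Lambda^{(s-1)/d}$$

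for every $\Lambda$. This proves (b).

Now let $K\ge d+1$ and $\delta=N^{-1/d}$. The $d+1$ nearest points likely lie in $B(q,C\delta)$. By rescaling, the expected number of pool simplices in this ball with volume below $t\delta^d$ tends to zero with $t$, uniformly in $N$. The barycentric coordinates of $q$ are signed ratios of simplex volumes, so they are likely bounded. With these weights, Taylor's formula gives $|L_wf|\lesssim\delta^s$.

Conversely, put amplitude $1$ on a single scale $h\asymp\delta$ such that $h\le R_1$ with probability at least $3/4$. On that event $\phi_h$ vanishes on the entire pool, so $\Delta\ge h^s$. Lemma 2 completes the proof. This last argument applies to every $s>1$ and every budget. Q.E.D.

## C PROOF OF THEOREM 2

We show that MMR selects only points near the query and then count the reference sets available there.

Proof: At every step after the first, one of the $K$ nearest points is still available. Its score in (4) is at least $-\lambda R_K^2$. Since the nearest neighbor has been selected, a point at distance $h$ from $q$ has score at most $-\lambda h^2+(1-\lambda)(h+R_K)^2$. The winner therefore satisfies $\lambda(h-R_K)\le(1-\lambda)(h+R_K)$, or

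$$h\le\frac{R_K}{2\lambda-1}.$$

Put $\delta=N^{-1/d}$. By (5), it is likely that $S\subset B(q,C\delta)$.

Apply Lemma 3(b) with $B_j=C\delta$ for $j<K$ and $B_K=t\delta$. The expected number of $K$-tuples in this ball with $r_K\le t\delta$ is

$$\lesssim N^K\delta^{d(K-1)}\delta^{K-1}(t\delta)^{d-K+1}=t^{d-K+1}.$$

Hence $r_K\gtrsim\delta$ is likely. Lemma 3(a), with amplitude $1$ on the single scale $h=1$, gives $\Delta\gtrsim\delta$. Lemma 2 proves the lower bound. The nearest neighbor alone gives $|L_wf|\le R_1$, so Lemma 1 proves the upper bound. Q.E.D.

## D PROOF OF THEOREM 3

Part (a) will follow from Theorem 1. For $s>2$, we first show that every small subset of a random pool spans a large volume. This limits how quickly its second moments can cancel. We then give the two constructions.

### D.1 From Volumes to a Doubling Inequality

Let $s>2$, $d>K$ and $\tau=N^{-1/(d-K)}$. Translate coordinates so that $q=0$. Write $\operatorname{vol}(x_1,\dots,x_j)$ for the $j$-dimensional volume of the parallelepiped spanned by these vectors.

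**Lemma 6** (Volumes of random subsets). *With probability tending to one, every $j\le K$ distinct pool points satisfy $\operatorname{vol}(x_1,\dots,x_j)\ge\tau^j$.*

Proof: The probability that a pool point lies within $t\le1$ of a fixed subspace of dimension at most $K-1$ is $\lesssim t^{d-K+1}$. Its inverse distance therefore has a bounded moment of order $p=d-K+1/2$. Volume is a product of successive such distances, so $\mathbb E\operatorname{vol}^{-p}\lesssim1$. A given $j$-tuple fails with probability $\lesssim\tau^{jp}=o(N^{-j})$. A union bound finishes the proof. Q.E.D.

**Lemma 7** (Lower bound beyond second-order smoothness). *Put $\eta_K=(s-2)\kappa^{-\lceil\log_2K\rceil}$. Then*

$$\varepsilon^*(N,N,K)\gtrsim\frac{N^{-(s-\eta_K)/(d-K)}}{\log N}.$$

Proof: Take $a_h=1/\log N$ for all $h\in\mathcal H$, and assume the event of Lemma 6. If $\Delta<\varepsilon/\log N$, some weights satisfy

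$$|L_w[(z/h)^\nu\phi_h]|\le\varepsilon h^{-s}\qquad(h\in\mathcal H,\ |\nu|\le2).\tag{14}$$

By Lemma 2, it suffices to show that (14) forces $\varepsilon\gtrsim\tau^{s-\eta_K}$. We may assume that $\varepsilon$ is below a small constant.

*Effective scales.* Assign to each reference the scale

$$H_i=\min\left\{1,\ \max\left(|x_i|,(\varepsilon/|w_i|)^{1/s}\right)\right\},$$

with $H_i=1$ if $w_i=0$. Reorder the references so that $\tau\le H_1\le\dots\le H_K$, and set $H_i=1$ for $i>K$. The definition has two consequences.

- **(P1)** If $h\le H_i$ and $\phi_h(x_i)\ne0$, then $|x_i|<h$ and $|w_i|\le\varepsilon h^{-s}$.
- **(P2)** If $H_i<1$, then $|x_i|\le H_i$ and $|w_i|\ge\varepsilon H_i^{-s}$.

Apply (14) with $\nu=0$ and $h\in(H_1/2,H_1]$. By (P1), $1\le(K+1)\varepsilon h^{-s}$, so

$$H_1^s\lesssim\varepsilon.\tag{15}$$

Call $j$ a *gap* if $H_{j+1}\ge8H_j$. Since $\varepsilon$ is small, a gap exists. Let $n\le K$ be the last one. Then $H_i\gtrsim1$ for all $i>n$.

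*Second moments.* Put $A_j=\sum_{i\le j}w_ix_ix_i^\top$. For a gap $j$, choose $h\in(H_{j+1}/2,H_{j+1}]$. By (14), the matrix $\sum_iw_i\phi_h(x_i)x_ix_i^\top$ has norm $\lesssim\varepsilon h^{2-s}$. By (P2), $\phi_h(x_i)=1$ for $i\le j$. By (P1), each later term has norm at most $\varepsilon h^{2-s}$. Hence

$$\|A_j\|\lesssim\varepsilon H_{j+1}^{2-s}\qquad\text{for every gap }j.$$

Fix a gap $j$ and $1\le i\le j$. Let $j'$ be the largest gap below $j+i$. Then $H_{j'+1}\asymp H_{j+i}$, and $A_{j'}-A_j$ has rank at most $i-1$. The $i$-th largest singular value of $A_j$ therefore satisfies

$$\sigma_i(A_j)\le\|A_{j'}\|\lesssim\varepsilon H_{j+i}^{2-s}.$$

On the other hand, compute the determinant of $A_j$ on the span of $x_1,\dots,x_j$. Lemma 6 and (P2) give

$$\prod_{i\le j}\sigma_i(A_j)=\operatorname{vol}(x_1,\dots,x_j)^2\prod_{i\le j}|w_i|\ge\tau^{2j}\varepsilon^j\prod_{i\le j}H_i^{-s}.$$

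Set $b_i=\log(H_i/\tau)\ge0$ and $B_j=\sum_{i\le j}b_i$. Comparing the last two displays and taking logarithms yields

$$(s-2)(B_{2j}-B_j)\le sB_j+O(1)\qquad\text{for every gap }j.\tag{16}$$

*Doubling.* Inequality (16) says that $B_{2j}\le2\kappa B_j+O(1)$. This also holds at $j=0$, and we extend it to all $j\le n$. Between consecutive gaps, counting $0$ as a gap, the $b_i$ vary by $O(1)$. There $B_j$ is within $O(1)$ of an affine function of $j$. The sequence $j\mapsto B_{2j}$ is convex because $(b_i)$ is nondecreasing. Thus $B_{2j}-2\kappa B_j$ is at most its larger endpoint value plus $O(1)$, as required.

Let $L=\lceil\log_2n\rceil$. Applying the doubling inequality at $1,2,\dots,2^{L-1}$ gives

$$B_n/n\le B_{2^L}/2^L\le\kappa^Lb_1+O(1).$$

Finally, use (16) at $j=n$, where $b_i\ge\log(1/\tau)-O(1)$ for $i>n$. Together with (15), this gives

$$(s-2)\log(1/\tau)\le sB_n/n+O(1)\le\kappa^L\log(\varepsilon/\tau^s)+O(1).$$

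Since $L\le\lceil\log_2K\rceil$, we conclude that $\varepsilon\gtrsim\tau^{s-\eta_K}$. Q.E.D.

### D.2 Correcting Second Moments

Both constructions use only the covering radius of the pool. Put $\delta=C(\log N/N)^{1/d}$ for a large constant $C$. A union bound over a grid shows that, with probability tending to one, every point of $\Omega$ is within $\delta$ of the pool. All target points below lie within a deterministic distance $o(1)$ of $q$. They therefore belong to $\Omega$ with probability tending to one. We assume these events and put $\varepsilon=\delta^{s-\eta}$. A pool point may be used more than once, in which case its weights are added.

**Lemma 8** (Upper bound for $2<s\le3$). *At most $(4\lceil\kappa\rceil+2)((s-1)/\eta)^\beta$ references suffice for $\sup_f|L_wf|\lesssim\varepsilon$.*

Proof: Select the nearest neighbor and place the origin there, so $|q|\le\delta$. We estimate $f(q)$ by $f(0)+\sum_iw_i(f(x_i)-f(0))$. Define

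$$v=q-\sum_iw_ix_i,\qquad A=qq^\top-\sum_iw_ix_ix_i^\top.$$

Taylor's formula bounds the error by a constant times

$$|v|+\operatorname{rank}(A)\|A\|+\delta^s+\sum_i|w_i|\,|x_i|^s.\tag{17}$$

Let $b_l=\kappa^l\eta/(s-1)$ and $H_l=\delta^{1-b_l}$. Let $L$ be the first index with $b_L\ge1$. Direct calculation gives

$$H_{l+1}^{2-s}=\delta H_l^{1-s},\qquad H_{l+1}^{1-s}=(\delta/H_l)^\kappa H_l^{1-s}.\tag{18}$$

We perform rounds $l=0,\dots,L-1$. At the start of round $l$, we maintain

$$|v|\lesssim\varepsilon H_l^{1-s},\qquad\|A\|\lesssim\varepsilon H_l^{2-s}.\tag{19}$$

This holds initially because $\varepsilon H_0^{1-s}=\delta\le H_0$. Write $H=H_l$. Each round has two steps.

1. Diagonalize $A=\sum_i\mu_ie_ie_i^\top$, keeping only nonzero eigenvalues. For each $i$, add the pool point nearest to $He_i$ with weight $\mu_i/H^2$. The exact targets would cancel $A$. Moving each by at most $\delta$ leaves $\|A\|\lesssim\varepsilon\delta H^{1-s}$. We still have $|v|\lesssim\varepsilon H^{1-s}$.

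2. Repeat the following $\lceil\kappa\rceil$ times, stopping if $v=0$. Add the pool points nearest to $\pm Hv/|v|$ with weights $\pm|v|/(2H)$. The exact targets would cancel $v$ and leave $A$ unchanged. The actual points leave a new $v$ of norm at most $(\delta/H)|v|$. They change $A$ by $O(\delta|v|)=O(\varepsilon\delta H^{1-s})$.

By (18), the bounds (19) now hold at $l+1$. Every added point has $|x_i|\lesssim H$ and $|w_i|\lesssim\varepsilon H^{-s}$, so it contributes $O(\varepsilon)$ to the sum in (17). Since $H_L\ge1$, the final $v$ and $A$ also have size $O(\varepsilon)$.

If a round starts with $n$ references, including the origin, then $\operatorname{rank}(A)\le n$. It ends with at most $2n+2\lceil\kappa\rceil$ references. The total is at most $(2\lceil\kappa\rceil+1)2^L$, and $2^L\le2((s-1)/\eta)^\beta$. Q.E.D.

### D.3 Arbitrary Smoothness

For higher smoothness, we correct each rounding error by interpolation along one line. Unequal spacing makes the weights of later nodes small, which limits the size of the recursion.

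**Lemma 9** (Upper bound for $s>2$). *At most $4s((s-1)/\eta)^{5(s-1)}$ references suffice for $\sup_f|L_wf|\lesssim\varepsilon$.*

Proof: We recursively replace terms $wf(z)$, where $z$ need not be a pool point. Each term has a level $b$ and satisfies

$$|w|\lesssim\delta^{(s-1)b-\eta}.\tag{20}$$

The initial term is $f(q)$, at level $b_0=\eta/(s-1)$. To process a term, select the pool point $x$ nearest to $z$. Write $z=x+te$, where $|e|=1$ and $0\le t\le\delta$. If $t=0$, no correction is needed. If $b\ge1$, replace $f(z)$ by $f(x)$, at cost $|w|\delta\lesssim\varepsilon$.

Otherwise, interpolate $F(r)=f(x+re)$ by a polynomial of degree $D$ at the nodes $0$ and

$$t_k=\delta^{1-bk/(k+1)},\qquad k=1,\dots,D.$$

For small $\delta$, we have $t_1\ge2\delta$ and $t_{k+1}\ge2t_k$. The interpolation error at $t$ is

$$F[0,t,t_1,\dots,t_D]\;t\prod_k(t-t_k),$$

where brackets denote a divided difference. This divided difference is a difference of two divided differences of order $D$, divided by $t_D$. Each of those equals $F^{(D)}(r)/D!$ for some $r\in[0,t_D]$. Its absolute value is therefore at most $t_D^{s-D-1}$. After multiplication by $w$, the interpolation error is at most

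$$|w|\,\delta\,t_D^{s-1}\le|w|\,\delta^{1+(1-b)(s-1)}\lesssim\varepsilon.$$

The value $F(0)=f(x)$ is available. The Lagrange coefficient of $F(t_k)$ has absolute value

$$\frac t{t_k}\prod_{j\ne k}\frac{|t-t_j|}{|t_k-t_j|}\lesssim\frac\delta{t_k}\prod_{j<k}\frac{t_j}{t_k}=\delta^{bG_k},$$

where

$$G_k=\frac{k^2}{k+1}-\sum_{j<k}\frac j{j+1}=\sum_{j=2}^{k+1}\frac1j.$$

The new term at $x+t_ke$ thus satisfies (20) at level $b(1+G_k/(s-1))$. We process these $D$ terms in the same way.

It remains to count the recursion tree. We have $\ln((k+2)/2)\le G_k\le D/2\le s-1$. Since $1+r\ge2^r$ on $[0,1]$,

$$\sum_{k=1}^D\left(1+\frac{G_k}{s-1}\right)^{-5(s-1)}\le\sum_{k=1}^D2^{-5G_k}\le\sum_{k\ge1}\left(\frac2{k+2}\right)^3<\frac23.$$

The sum of $b^{-5(s-1)}$ over the whole tree is therefore at most $3b_0^{-5(s-1)}$. Every internal node has $b<1$ and contributes more than $1$. The tree consequently has at most

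$$1+3Db_0^{-5(s-1)}\le4sb_0^{-5(s-1)}$$

nodes. Each node selects one reference and incurs error $O(\varepsilon)$. The size of the tree and its possible levels depend only on $s$ and $\eta$, so the accumulated constants do as well. Q.E.D.

### D.4 Completion of the Proof

Proof of Theorem 3: For $s\le2$, Theorem 1 gives an exponent loss of $(s-1)\pi_1$ when $d\ge K$, and no loss when $d<K$. Each factor in (1) increases to $(s-1)/s$ as $d\to\infty$. A budget $K$ therefore works in every dimension exactly when

$$(s-1)\left(\frac{s-1}s\right)^{K-1}\le\eta.$$

This proves (a).

For $s>2$, Lemmas 1, 8 and 9 give the upper bounds, since $\delta^{s-\eta}=N^{-(s-\eta)/d+o(1)}$.

Conversely, suppose $K$ works in every dimension. Lemma 7 gives $(s-\eta)/d\le(s-\eta_K)/(d-K)$ for all $d>K$. Letting $d\to\infty$ yields

$$\eta\ge(s-2)\kappa^{-\lceil\log_2K\rceil}\ge(s-2)(2K)^{-1/\beta}.\tag{21}$$

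This is the lower bound in (b) and (c). Finally, $\ln\kappa\le1/(s-2)$ gives $\beta\ge(s-2)\ln2$. Q.E.D.

## E ADDITIONAL REMARKS

**Unlimited smoothness.** Put $L=\lceil\log_2K\rceil$. For $s>2$, Bernoulli's inequality gives $\kappa^{-L}\ge1-L/(s-1)$. Hence (21) implies $s-\eta\le2+L$, a bound that is immediate for $s\le2$. Conversely, take $s=2a$ and $\eta=a$ with $a\ge2$ in Theorem 3(c). Then $8a\,2^{10a}$ references attain the exponent $a$. Together these give the $\Theta(\log K)$ statement of Section 3.3.

**Prediction from retrieved examples.** Every upper bound above predicts $f(q)$. Any predictor whose error is below $\varepsilon/2$ with probability at least $7/8$, for each $f$, gives a detector that resolves $\varepsilon$. The theorems therefore also describe noiseless regression when only $K$ examples may be retrieved for each query.

**Imperfect normal appearances.** All the constructions have $\sum_i|w_i|\lesssim1$. If every observed appearance is perturbed by a vector of norm at most $\sigma$, their resolution increases by $O(\sigma)$.

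**Information available to the selector.** A selector that could read all appearances could run the full-pool detector and encode the answer in its choice of references. Restricting it to embeddings makes $K$ a budget on the appearance information used for each query.
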